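# NEARLY CHEAPEST REFINEMENT STRATEGIES FOR SYSTEMS WITH HÖLDER CONTINUOUS DIVIDED DIFFERENCES AND ALMOST LINEAR EVALUATION COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the local solution of $d$ equations in $d$ unknowns from function values alone. A value with $b$ correct bits costs $w(b)$, where $w$ is regularly varying of index one, for instance $b$ or $b\log b$. Suppose that the divided differences are Hölder continuous with a fixed exponent $p\in(0,1]$. We show that, as $n\to\infty$ with $d$ fixed, the least worst-case cost of $n$ bits of the solution is that of $(1+1/p)\log_2d+O(1)$ evaluations of precision $n$. We find this constant explicitly up to an error $O(d^{-1}\log d)$, and for affine equations we find it exactly in every dimension. The upper bounds come from a secant-type method. The lower bounds hold for all adaptive methods, including randomized ones.

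2020 *Mathematics Subject Classification.* 65H10, 65Y20, 68Q17.

*Key words and phrases.* Secant method, divided difference, Hölder continuity, refinement strategy, variable precision, lower bound.

## 1. Introduction

The subject of this paper is the cost of computing a simple zero $x^*$ of the system

$$F(x)=0, \tag{1}$$

where $F$ is a differentiable map from the open Euclidean ball $D=U(0,R)\subset\mathbb R^d$ into $\mathbb R^d$. When derivatives are not available, the classical tool is the secant method

$$x_{k+1}=x_k-[x_{k-1},x_k;F]^{-1}F(x_k), \tag{2}$$

in which the divided difference $[x,y;F]$ is a linear operator such that

$$[x,y;F](x-y)=F(x)-F(y). \tag{3}$$

Ren and Wu [8] obtained a convergence ball for (2), in Banach spaces, under the condition

$$\|F'(x^*)^{-1}([x,y;F]-F'(z))\|\le\ell(\|x-z\|^p+\|y-z\|^p) \tag{4}$$

for $x,y,z\in D$, where $p\in(0,1]$. Argyros [2] enlarged the ball by using also

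$$\|F'(x^*)^{-1}([x,y;F]-F'(x^*))\|\le\ell_0(\|x-x^*\|^p+\|y-x^*\|^p). \tag{5}$$

One purpose of such an analysis, stated in [2] with reference to [1], is to find the cheapest strategy for refining the approximation of $F$ as the iteration proceeds. That question is not answered in [2]. An answer needs a price for accuracy, and a lower bound for all methods.

We use the prices introduced by Brent [3], [4]. An *evaluation of precision* $b\ge1$, or of *tolerance* $2^{-b}$, at $x\in D$ returns some vector within $2^{-b}$ of $F(x)$. It costs $w(b)$, where $w$ is positive and nondecreasing and

$$\lim_{b\to\infty}\frac{w(\lambda b)}{w(b)}=\lambda^\alpha\qquad(\lambda>0). \tag{6}$$

Other operations are free. Except in Corollary 6 we take $\alpha=1$. This case describes multiple-precision evaluation with fast arithmetic, and exponentially convergent discretizations whose work is almost linear in the number of nodes. It does not describe discretizations of fixed algebraic order.

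For one smooth equation Brent showed that $n$ bits of $x^*$ cost asymptotically $4w(n)$ by the discrete Newton method, $3w(n)$ by the secant method, and $2.8085\ldots w(n)$ by inverse quadratic interpolation. For $d$ smooth equations the discrete Newton method costs $2(d+1)w(n)$. We ask how the least possible constant depends on $d$.

Fix $0<\ell_0\le\ell$ and $0<r<R/2$ with $\ell_0r^p\le1/4$. Let $\mathcal H_d$ be the class of maps $F$ which have a zero $x^*$ and divided differences satisfying (4), (5) and

$$\|x^*\|\le r,\qquad \|F'(x^*)-I\|\le\tfrac14. \tag{7}$$

Condition (7) makes the problem local: the origin is a good initial point, and the system has been multiplied by a rough inverse of its derivative. Let $\mathcal A_d$ consist of the affine members of $\mathcal H_d$.

A *method* chooses its points, its precisions, the moment to stop and its output $\hat x$ as Borel functions of the earlier answers and of a random seed. Its cost is the supremum of $\sum w(b_i)$ over all runs. It *finds $n$ bits* on a class $\mathcal F$ if $\|\hat x-x^*\|\le2^{-n}$ with probability at least $1/2$, for every $F\in\mathcal F$ and all admissible evaluation errors. Let $W(n,\mathcal F)$ be the infimum of the costs of such methods, and put

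$$\underline C(\mathcal F)=\liminf_{n\to\infty}\frac{W(n,\mathcal F)}{w(n)},\qquad \overline C(\mathcal F)=\limsup_{n\to\infty}\frac{W(n,\mathcal F)}{w(n)}.$$

Let $\Phi$ vanish on $(-\infty,0]$ and interpolate $2^t-1$ linearly between the nonnegative integers:

$$\Phi(t)=2^k(t-k+1)-1\qquad(k\le t\le k+1,\ k=0,1,\dots). \tag{8}$$

For $c\ge1$, let $\gamma\in[1,d]$ be the unique solution of

$$\gamma+\sum_{m\ge1}\Phi\Big(\frac{\gamma-m}{c}\Big)=d. \tag{9}$$

We take $c=1+1/p$ for the class $\mathcal H_d$, and $c=1$ for $\mathcal A_d$. For $\alpha=1$ we obtain the following results (Theorem 5):

(a) for nonlinear systems,

$$c+\gamma\le\underline C(\mathcal H_d)\le\overline C(\mathcal H_d)\le c+\gamma+\frac{2\gamma}{p(d+1)}, \tag{10}$$

where $c+\gamma=(1+1/p)\log_2d+O(1)$ for fixed $p$;

(b) for affine systems, with $k=\lfloor\log_2(d+1)\rfloor$,

$$\underline C(\mathcal A_d)=\overline C(\mathcal A_d)=k+\frac{d+1}{2^k}. \tag{11}$$

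For example, if $p=1$ and $d=1000$, the least constant lies between $19.27$ and $19.30$, whereas the discrete Newton method has constant $2002$.

Our method combines known ideas. Its inner recursion is the binary cascade of iterative refinement of Kiełbasiński [6]. Products with the derivative are replaced by directional differences, as in Brown [5]. Stopping Newton's method at a fraction of the final accuracy, in order to reduce the dependence on the size of a system, was proposed for power series by van der Hoeven [9]. Gaussian measures were used for lower bounds in scalar zero finding with exact values by Novak, Ritter and Woźniakowski [7]. Our contribution is the choice of precisions, and the proof that no method does essentially better.

## 2. Local convergence analysis of a cascade secant method

Write $A=F'(x^*)$. By (3), (5) and (7),

$$\|F(x)-A(x-x^*)\|\le\tfrac54\ell_0\|x-x^*\|^{1+p}. \tag{12}$$

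In Sections 2 and 3, constants implied by $O(\cdot)$ may depend on $d,p,\ell_0,\ell,r,R$ and $w$, but not on $F$ or on the evaluation errors. We denote by $F_\tau(x)$ a value of tolerance $\tau$.

With $c=1+1/p$ and $J=\lfloor\gamma\rfloor$, define

$$\nu_m=\Big\lfloor\frac{\gamma-m}{c}\Big\rfloor\quad(1\le m\le J),\qquad a_m=1+p+p\sum_{j=m+1}^J2^{\nu_j}\quad(0\le m\le J), \tag{13}$$

and put $q=a_0$. A *cycle* starts from a point $z$ and a number $h>0$ with $\|z-x^*\|\le h$. It has two stages.

*Stage 1.* Evaluate $F$ with tolerance $\tau=h^{1+p}$ at $z$ and at $z+he_1,\dots,z+he_d$, where the $e_i$ are the coordinate vectors. Let $T$ be the matrix with columns $(F_\tau(z+he_i)-F_\tau(z))/h$, and set

$$z_J=z-T^{-1}F_\tau(z). \tag{14}$$

*Stage 2.* For $m=J,\dots,1$, obtain a value $y_m$ of $F(z_m)$ with tolerance $h^{a_{m-1}}$, and set

$$z_{m-1}=z_m-S_{\nu_m}(y_m). \tag{15}$$

Here $S_0(y)=T^{-1}y$, and for $k\ge1$

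$$S_k(y)=v+S_{k-1}\big(y-P_k(v)\big),\qquad\text{where } v=S_{k-1}(y). \tag{16}$$

The procedure $P_k$ is defined by $P_k(0)=0$ and

$$P_k(v)=\frac{\|v\|}{h_k}\Big(F_{h_k^{1+p}}\Big(z_m+h_k\frac{v}{\|v\|}\Big)-y_m\Big),\qquad h_k=h^{2^k}. \tag{17}$$

We charge one evaluation for every call of $P_k$. The output of the cycle is $z_0$.

**Theorem 1.** *There are constants $h_0\in(0,1/2]$ and $K$ with the following property. If $F\in\mathcal H_d$ and $\|z-x^*\|\le h\le h_0$, then the cycle is well defined, its points lie in $D$, and*

$$\|z_0-x^*\|\le Kh^q. \tag{18}$$

*Its tolerances are $h^{\omega_1},\dots,h^{\omega_L}$, where $L$ and the $\omega_i\ge1$ depend only on $d$ and $p$. Moreover,*

$$\sum_i\omega_i=(c+\gamma)q-c,\qquad \frac{p(d+1)}2\le q-1\le p(d+1). \tag{19}$$

*Proof.* Let $0\le k<\nu_m$. The indices $j$ with $\nu_j=k$ are the integers in $(\gamma-c(k+1),\gamma-ck]$. This interval lies in $(m,\gamma]$ and contains at least $\lfloor c\rfloor>1/p$ integers. Hence $a_m\ge1+p+(2^{\nu_m}-1)$. Since $a_{m-1}=a_m+p2^{\nu_m}$, we get

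$$2^{\nu_m}\le a_m,\qquad (1+p)2^{\nu_m}\le a_{m-1}\le(1+p)a_m. \tag{20}$$

By (12), $T=A+O(h^p)$ and $F_\tau(z)=A(z-x^*)+O(h^{1+p})$. Thus $T$ is invertible for small $h$, and $z_J-x^*=O(h^{a_J})$.

Suppose that $z_m-x^*=O(h^{a_m})$. By (12) and (20),

$$y_m=A(z_m-x^*)+O(h^{a_{m-1}}). \tag{21}$$

For $1\le k\le\nu_m$, (20) also gives $z_m-x^*=O(h_k)$ and $h^{a_{m-1}}\le h_k^{1+p}$. So (12), (17) and (21) imply

$$P_k(v)=Av+O(h_k^p\|v\|). \tag{22}$$

We claim that

$$S_k(y)=A^{-1}y+O(h_k^p\|y\|)\qquad(0\le k\le\nu_m), \tag{23}$$

where for $k=0$ the factor is $h^p$. The case $k=0$ is clear. If (23) holds for $k-1$, then the vector $y'=y-P_k(v)$ in (16) is $O(h^{p2^{k-1}}\|y\|)$. Therefore

$$S_k(y)-A^{-1}y=\big(S_{k-1}(y')-A^{-1}y'\big)+A^{-1}\big(Av-P_k(v)\big)=O(h^{p2^k}\|y\|),$$

which proves the claim. Now (15), (21) and (23) give $z_{m-1}-x^*=O(h^{a_{m-1}})$. The number of steps does not depend on $h$, so (18) follows. All points used are within $O(h)$ of $x^*$, and hence lie in $D$ for small $h$.

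One call of $S_\nu$ makes $2^{\nu-k}$ calls of $P_k$ for $1\le k\le\nu$. Their exponents add up to $(1+p)\nu2^\nu$. Also $\sum_{m=1}^Ja_{m-1}=(1+p)J+p\sum_m m2^{\nu_m}$. Hence

$$\sum_i\omega_i=(1+p)\Big\{d+1+\sum_{m=1}^J\Big[1+2^{\nu_m}\Big(\nu_m+\frac mc\Big)\Big]\Big\}.$$

By (8), the square bracket equals $2^{\nu_m}(1+\gamma/c)-\Phi((\gamma-m)/c)$. Using (9) and $p\sum_m2^{\nu_m}=q-1-p$, we obtain

$$\sum_i\omega_i=(1+p)(1+\gamma)+(c+\gamma)(q-1-p)=(c+\gamma)q-c.$$

Finally, $2^{\nu_m}\le1+\Phi((\gamma-m)/c)\le2^{\nu_m+1}$. The middle terms add up to $d-\gamma+J\in(d-1,d]$. This gives the bounds for $q$. □

**Theorem 2.** *Assume* (6) *with $\alpha=1$. Then*

$$\overline C(\mathcal H_d)\le c+\gamma+\frac{\gamma}{q-1},\qquad \overline C(\mathcal A_d)\le k+\frac{d+1}{2^k}\quad(k=0,1,\dots). \tag{24}$$

*These bounds are achieved by deterministic methods.*

*Proof.* Choose $\kappa\ge\log_2K$ with $\kappa/(q-1)\ge\log_2(1/h_0)$. For large $n$, let $n_0=n$ and $n_j=(n_{j-1}+\kappa)/q$ for $1\le j\le j_0=\lceil\log_qn\rceil$. Then $2^{-n_j}\le h_0$ and $n_j=nq^{-j}+O(1)$. By Theorem 1, a cycle with $h=2^{-n_j}$ turns $n_j$ correct bits into $n_{j-1}$.

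The first $n_{j_0}=O(1)$ bits have bounded cost. Indeed, by (7) and (12), the step $x\mapsto x-F_\tau(x)$ turns an error $e\le r$ into one of at most $\frac9{16}e+\tau$. It suffices to repeat this step from $x=0$ with a small fixed $\tau$.

The total cost is thus $O(1)+\sum_{j=1}^{j_0}\sum_iw(\omega_in_j)$. For fixed $i,j$ we have $w(\omega_in_j)/w(n)\to\omega_iq^{-j}$. Since $w(2b)\ge\sqrt2\,w(b)$ for large $b$, these ratios are $O(q^{-j/2})$, uniformly in $n$ and $j\le j_0$. Dominated convergence gives

$$\overline C(\mathcal H_d)\le\frac{\sum_i\omega_i}{q-1}, \tag{25}$$

and (19) yields the first bound.

If $F$ is affine, the left side of (12) vanishes, and all differences can be taken with step length $r$. Let $\delta$ be small. Stage 1 at $z=0$ with tolerance $\delta$ gives $T=A+O(\delta)$ and a point with error $O(\delta)$. Use tolerance $\delta^{2^j}$ in $P_j$.

For $\nu=0,\dots,k-1$, obtain a value $y$ at the current point with tolerance $\delta^{2^{\nu+1}}$, and subtract $S_\nu(y)$ from that point. As in (22) and (23), $S_\nu$ has relative error $O(\delta^{2^\nu})$. So the new point has error $O(\delta^{2^{\nu+1}})$. The exponents of all the tolerances add up to

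$$d+1+\sum_{\nu=0}^{k-1}(\nu+2)2^\nu=d+1+k2^k.$$

Taking $\log_2(1/\delta)=2^{-k}n+O(1)$ gives the second bound. □

## 3. Lower bounds for arbitrary methods

Any $d$ points lie on a hyperplane. A perturbation of $F$ which vanishes on that hyperplane and has size $2^{-\beta}$ is invisible at those points, and also to all evaluations of precision at most $\beta$. Condition (4) allows it a slope of order $2^{-\beta/c}$. The next lemma turns this observation into a restriction on every method. The number $t_i$ in it measures how many bits of $x^*$ are determined by the first $i$ evaluations.

**Lemma 3.** *Let $\mathcal F$ be $\mathcal H_d$ or $\mathcal A_d$, and let $n$ be sufficiently large. Suppose that a method finds $n$ bits on $\mathcal F$ and never makes more than $n^2$ evaluations. Then it has a run, with precisions $b_1,\dots,b_N$, for which there are numbers*

$$0=t_{-1}\le t_0\le\dots\le t_N,\qquad t_N\ge n-\sqrt n,$$

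*with the following property. Put $b_i^*=\min\{b_i,(1+p)(t_{i-1}+\sqrt n)\}$ for $\mathcal H_d$, and $b_i^*=b_i$ for $\mathcal A_d$. Let $0\le j\le i\le N$ and $0\le\beta\le n^2$. If at most $d$ of $b_1^*,\dots,b_j^*$ exceed $\beta$, and none of $b_{j+1}^*,\dots,b_i^*$ does, then*

$$t_i\le\max\{\beta,\ t_{j-1}+\beta/c\}+O(\sqrt n). \tag{26}$$

*The implied constant does not depend on the method.*

*Proof. Step 1: a random equation.* Fix a smooth function $\varphi:\mathbb R^d\to[0,1]$ which equals $1$ for $\|x\|\le\sqrt d$ and $0$ for $\|x\|\ge2\sqrt d$. For $\mathcal H_d$, let $\Psi$ be the finite family of functions

$$2^{-(1+p)k}\varphi(2^kx-a)\,\pi(2^kx-a), \tag{27}$$

where $k=0,\dots,n^2$, $a\in\mathbb Z^d$, $\|a\|\le2^k+\sqrt d$, and $\pi$ is either $1$ or a coordinate function. For $\mathcal A_d$, let $\Psi$ consist of $1$ and the coordinate functions. Put $\varepsilon=2^{-\sqrt n}$ and

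$$F(x)=x-f(x),\qquad f=\varepsilon\sum_{\psi\in\Psi}\theta_\psi\psi.$$

The $i$th evaluation, at $x_i$, returns $F(x_i)+\varepsilon2^{-b_i}\xi_i$. Here all $\theta_\psi$ and $\xi_i$ are independent standard Gaussian vectors in $\mathbb R^d$, independent of the seed.

Let $\Lambda$ be the sum of $\|f(0)\|$, $\sup\|f'\|$ and the $p$-Hölder constant of $f'$ on $\mathbb R^d$. For fixed $k$, the supports of the functions (27) have bounded overlap. Their first and second derivatives are $O(2^{-pk})$ and $O(2^{(1-p)k})$. Hence $\Lambda=O(\varepsilon n^2\max\|\theta_\psi\|)$. Since $\log|\Psi|=O(n^2)$, the Gaussian tail bound gives

$$(\mathbb E\Lambda^2)^{1/2}=O(\varepsilon n^3). \tag{28}$$

This also holds in the affine case.

Let $E$ be the event that $\Lambda\le\varepsilon^{1/2}$ and $\varepsilon\|\xi_i\|\le1$ for all $i\le n^2$. Its probability tends to one. On $E$ the errors are admissible, and $f$ is a contraction whose fixed point satisfies $\|x^*\|\le2\Lambda$. Moreover $F\in\mathcal F$, because the divided difference $\int_0^1F'(x+t(y-x))\,dt$ satisfies (4) and (5) with constant $2\Lambda\le\ell_0$. Therefore, with probability at least $1/2-o(1)$, both $E$ occurs and $\|\hat x-x^*\|\le2^{-n}$.

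*Step 2: conditioning.* Put $x_j=\hat x$ for $j>N$. Let $\mathcal G_i$ be the $\sigma$-field generated by the seed and the first $\min\{i,N\}$ answers. Then $x_j$ is $\mathcal G_{j-1}$-measurable.

Given the seed, each point and precision is determined by the earlier answers. So the likelihood of the answers is the usual product of Gaussian densities. By Bayes' formula, the $d$ components of $f$ are independent and Gaussian given $\mathcal G_i$. The coefficient vector of each component has inverse covariance matrix

$$I+\sum_{j\le\min\{i,N\}}4^{b_j}\Psi(x_j)\Psi(x_j)^{\mathsf T},\qquad \Psi(x)=(\psi(x))_{\psi\in\Psi}.$$

Let $u_i(x)$ be the conditional standard deviation of a component of $f(x)$. For $i\le N$ it follows that

$$u_i(x)=\varepsilon\max_{v\ne0}\frac{|g_v(x)|}{\big(\|v\|^2+\sum_{j\le i}4^{b_j}g_v(x_j)^2\big)^{1/2}},\qquad g_v=\sum_\psi v_\psi\psi. \tag{29}$$

Thus $u_i$ is nonincreasing in $i$. The conditional covariance is at most the unconditional one. By (28), therefore, $u_i$ has Lipschitz constant at most $\varepsilon^{1/2}$, and $u_i\le1$ on the unit ball. On $E$ define

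$$t_i=-\log_2u_i(x^*).$$

These numbers are finite, nonnegative and nondecreasing.

*Step 3: the zero avoids predictable hyperplanes.* Let $\Pi$ be a $\mathcal G_i$-measurable affine hyperplane. We show that on $E$, outside an event of probability $O(\varepsilon^{1/4})$,

$$\operatorname{dist}(x^*,\Pi)\ge\varepsilon^{1/2}2^{-t_i}. \tag{30}$$

The map $\mathbb E(f\mid\mathcal G_i)$ has Lipschitz constant at most $\mathbb E(\Lambda\mid\mathcal G_i)$. This is at most $1/2$, except with probability $2\mathbb E\Lambda$. In that case the map has a unique fixed point $z$, which is $\mathcal G_i$-measurable.

Given $\mathcal G_i$, the vector $\zeta=f(z)-z$ is centered Gaussian with covariance $u^2I$, where $u=u_i(z)$. Hence, except with probability $O(\varepsilon^{1/4})$,

$$\|\zeta\|\le nu,\qquad\operatorname{dist}(f(z),\Pi)\ge\varepsilon^{1/4}u.$$

On $E$ we have $\|x^*-z\|\le2\|\zeta\|$ and $\|x^*-f(z)\|\le2\varepsilon^{1/2}\|\zeta\|$. Consequently

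$$\operatorname{dist}(x^*,\Pi)\ge(\varepsilon^{1/4}-2n\varepsilon^{1/2})u,\qquad u_i(x^*)\le(1+2n\varepsilon^{1/2})u,$$

and (30) follows for large $n$.

For each $j\le n^2+1$ and each nonempty set $V\subseteq\{1,\dots,j\}$ with $|V|\le d$, choose by a fixed Borel rule a hyperplane $\Pi_{j,V}$ through the points $x_m$, $m\in V$. It is $\mathcal G_{j-1}$-measurable. There are only $n^{O(1)}$ pairs $(j,V)$. So there is an outcome in $E$ for which the method succeeds and

$$\operatorname{dist}(x^*,\Pi_{j,V})\ge\varepsilon^{1/2}2^{-t_{j-1}}\quad\text{for all }j,V. \tag{31}$$

Fix this outcome. Taking $V=\{j\}$ gives

$$\|x_j-x^*\|\ge\varepsilon^{1/2}2^{-t_{j-1}}. \tag{32}$$

For $j=N+1$ this yields $t_N\ge n-\sqrt n$.

*Step 4: proof of* (26). Let $V=\{m\le j:b_m^*>\beta\}$. Let $\lambda$ be the signed distance from $\Pi_{j,V}$, or $\lambda\equiv1$ if $V$ is empty. In either case $|\lambda(x^*)|\ge\varepsilon^{1/2}2^{-t_{j-1}}$.

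For $\mathcal H_d$, put $k=\lfloor\beta/(1+p)\rfloor$, let $a$ be a lattice point nearest to $2^kx^*$, and set

$$g(x)=2^{-\beta}\varphi(2^kx-a)\frac{\lambda(x)}{\max\{2^{-k},|\lambda(x^*)|\}}.$$

The last factor is an affine function of $2^kx-a$ with bounded coefficients. Hence $g=g_v$ with $\|v\|=O(1)$, and $\sup|g|=O(2^{-\beta})$. Every $m\le i$ falls under one of three cases.

- If $m\in V$, then $g(x_m)=0$.
- If $b_m\le\beta$, then $g(x_m)=O(2^{-b_m})$.
- Otherwise $t_{m-1}+\sqrt n\le\beta/(1+p)<k+1$. By (32), $\|x_m-x^*\|\ge2^{\sqrt n/2-k-1}$, so $x_m$ lies outside the support of $g$.

The denominator in (29) is therefore $O(n)$, and $t_i\le-\log_2|g(x^*)|+O(\sqrt n)$. Since

$$|g(x^*)|=2^{-\beta}\min\{1,2^k|\lambda(x^*)|\},\qquad\beta-k\le\beta/c+1,$$

we obtain (26).

For $\mathcal A_d$ take $g=2^{-\beta}\lambda$. The coefficients of $\lambda$ are bounded, since $\Pi_{j,V}$ meets $D$. Only the first two cases occur, and (29) gives (26) with $c=1$. □

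The second lemma finds the least total precision compatible with such restrictions. We write $x_+=\max\{x,0\}$.

**Lemma 4.** *Let $c\ge1$, let $\gamma$ solve* (9), *and let $0<\eta<1/(c+d)$. Suppose that $\beta_1,\dots,\beta_M\ge\eta$ and $0=s_0\le s_1\le\dots\le s_{M+1}$ satisfy $s_{M+1}\ge1$ and the following conditions:*

(i) *$(c-1)\beta_j\le cs_j$ for $1\le j\le M$;*

(ii) *if $0\le j<k\le M+1$ and $\beta\ge\eta$, at most $d$ of $\beta_1,\dots,\beta_j$ exceed $\beta$, and none of $\beta_{j+1},\dots,\beta_{k-1}$ does, then $s_k\le\max\{\beta,s_j+\beta/c\}$.*

*Then*

$$\sum_{j=1}^M\beta_j\ge c+\gamma-(c+d)\eta. \tag{33}$$

*Proof.* Put $s=s_{M+1}$. We estimate the $d$ largest terms and the remaining terms separately.

*Step 1: the remaining terms.* Let $\Sigma_j$ be the sum of $\beta_1,\dots,\beta_j$ without the $d$ largest, and let $\rho_j$ be the $(d+1)$st largest of these numbers. For $j\le d$ put $\Sigma_j=0$ and $\rho_j=\eta$. Call $j\in\{1,\dots,M\}$ a *record* if $j\le d+1$ or $\beta_j>\rho_{j-1}$. At a record $j>d$ we have $\Sigma_j-\Sigma_{j-1}=\rho_j$. At an index which is not a record we have $\beta_j\le\rho_{j-1}=\rho_j$.

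Let $j$ be a record, and let $k$ be the next record, or $M+1$ if there is none. Then (ii) applies with $\beta=\rho_j$. Since $\rho_j\le\max_{i\le j}\beta_i$, condition (i) gives $\rho_j\le s_j+\rho_j/c$. Hence $s_k\le s_j+\rho_j/c$. Also $s_1\le\eta$, by (ii). Adding these inequalities, we find

$$\Sigma_M\ge cs-(c+d)\eta>0. \tag{34}$$

In particular $M>d$. With $\rho=\rho_M$ we can write

$$\sum_j\beta_j=\Sigma_M+d\rho+Z,\qquad Z=\sum_j(\beta_j-\rho)_+. \tag{35}$$

It remains to prove that

$$Z\ge\gamma s-d\rho. \tag{36}$$

This is clear if $s\le\rho$, because $\gamma\le d$. Assume $s>\rho$. At most $d$ terms exceed $\rho$, so (ii) gives, for all $j<k$,

$$\max\{\rho,\beta_{j+1},\dots,\beta_{k-1}\}\ge\min\{s_k,\ c(s_k-s_j)\}. \tag{37}$$

*Step 2: short intervals.* For $x\ge0$ define

$$Q(x)=\sum_{\nu\ge0}(x-2^\nu\rho)_+.$$

This function is convex and nondecreasing, and $Q(x)=(x-\rho)_++2Q(x/2)$. If $\nu\le t\le\nu+1$ for an integer $\nu\ge0$, then $tx-Q(x)$ is largest at $x=2^\nu\rho$. By (8), its value there is $\rho\Phi(t)$. Hence

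$$Q(x)\ge tx-\rho\Phi(t)\qquad(x\ge0,\ t\in\mathbb R). \tag{38}$$

Call a pair $j<k$ *short* if $c(s_k-s_j)\le s_k$. This means that $(c-1)s_k\le cs_j$, so a pair contained in a short pair is short. We claim that short pairs satisfy

$$\sum_{j<i<k}(\beta_i-\rho)_+\ge Q\big(c(s_k-s_j)\big). \tag{39}$$

Use induction on $k-j$, and put $x=c(s_k-s_j)$. If $x\le\rho$, the right side is zero. Otherwise (37) gives an index $i$ with $j<i<k$ and $\beta_i\ge x$. By the induction hypothesis and convexity, the left side is at least

$$x-\rho+Q\big(c(s_i-s_j)\big)+Q\big(c(s_k-s_i)\big)\ge x-\rho+2Q(x/2)=Q(x).$$

*Step 3: decomposition into short intervals.* Put $k_0=M+1$ and $\sigma_0=s$. As long as $\sigma_{m-1}>\rho$, let $k_m$ be the last index $i<k_{m-1}$ with $\beta_i\ge\sigma_{m-1}$, and put $\sigma_m=s_{k_m}$. Such an index exists by (37) with $j=0$.

For the pair $k_m<k_{m-1}$, the left side of (37) is smaller than $\sigma_{m-1}$. So this pair is short. The indices decrease, and the construction ends at some $m_0$ with $\sigma_{m_0}\le\rho$. By (39),

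$$Z\ge\sum_{m=1}^{m_0}\Big[\sigma_{m-1}-\rho+Q\big(c(\sigma_{m-1}-\sigma_m)\big)\Big].$$

This remains true if we replace $\sigma_{m_0}$ by $\rho$. Do so, and put $\Delta_m=\sigma_{m-1}-\sigma_m$. Then $\sum\Delta_m=s-\rho$ and $\sum(\sigma_{m-1}-\rho)=\sum m\Delta_m$. Apply (38) with $t=(\gamma-m)/c$, and then (9):

$$Z\ge\sum_{m=1}^{m_0}\big[m\Delta_m+Q(c\Delta_m)\big]\ge\gamma(s-\rho)-\rho\sum_{m\ge1}\Phi\Big(\frac{\gamma-m}c\Big)=\gamma s-d\rho.$$

This is (36). Together with (34), (35) and $s\ge1$, it proves (33). □

## 4. The least cost of a refinement strategy

We can now combine the two bounds.

**Theorem 5.** *Let $d\ge1$ and $p\in(0,1]$, and assume* (6) *with $\alpha=1$. Then* (10) *and* (11) *hold. In particular, for fixed $p$ and $d\to\infty$, both $\underline C(\mathcal H_d)$ and $\overline C(\mathcal H_d)$ are equal to*

$$c+\gamma+O\Big(\frac{\log d}{d}\Big)=\Big(1+\frac1p\Big)\log_2d+O(1). \tag{40}$$

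*Proof.* The upper bounds follow from (24) and (19).

Let $\mathcal F$ be either class, and let $C>\underline C(\mathcal F)$. For infinitely many $n$, some method finds $n$ bits at cost at most $Cw(n)$. By (6), $w(n)=n^{1+o(1)}$. Thus, for large $n$, this method makes at most $n^2$ evaluations, each of precision at most $(C+1)n$. Take the run given by Lemma 3. By (26) with $j=0$ and $\beta=(C+1)n$, the numbers $t_i/n$ are bounded.

Fix $0<\eta<1/(c+d)$. Let $i_1<\dots<i_M$ be the indices with $b_i^*>\eta n$, and put $i_0=0$ and $i_{M+1}=N+1$. The number $M\le Cw(n)/w(\eta n)$ is bounded. Along a subsequence, $M$ is constant and the limits

$$\beta_j=\lim\frac{b^*_{i_j}}n,\qquad s_j=\lim\frac{t_{i_j-1}}n$$

exist. We have $s_{M+1}\ge1$. By (6), monotonicity of $w$ and $b_i^*\le b_i$, we also have $\sum\beta_j\le C$.

Condition (i) of Lemma 4 is trivial if $c=1$. Otherwise it reads $\beta_j\le(1+p)s_j$, which follows from the definition of $b_i^*$. To check (ii), take $\beta'>\beta$. For large $n$, (26) applies to the indices $i_j$ and $i_k-1$ at the level $\beta'n$. Let $n\to\infty$, and then $\beta'\to\beta$.

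Lemma 4 now gives $C\ge c+\gamma-(c+d)\eta$. Hence $\underline C(\mathcal F)\ge c+\gamma$, which completes the proof of (10).

If $c=1$, the left side of (9) equals $\Phi(\gamma)$, since the two functions agree at the nonnegative integers and are linear between them. So (8) gives $1+\gamma=k+(d+1)2^{-k}$ with $k=\lfloor\log_2(d+1)\rfloor$. This proves (11).

Finally, $2^t-1\le\Phi(t)\le2^{t+1}$ for $t\ge0$. Thus (9) implies

$$2^{(\gamma-1)/c}\le d\le\gamma+2\sum_{m\ge1}2^{(\gamma-m)/c}. \tag{41}$$

Hence $\gamma=c\log_2d+O(1)$, with a constant depending only on $p$, and (40) follows. □

The case $\alpha=1$ is the boundary between two kinds of dependence on the dimension.

**Corollary 6.** *Fix $p$, and assume* (6) *with a fixed $\alpha>0$. If $\alpha<1$, then $\underline C(\mathcal H_d)$ and $\overline C(\mathcal H_d)$ lie between two positive multiples of $d^{1-\alpha}$. If $\alpha>1$, they are bounded independently of $d$.*

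*Proof.* In this proof the constants depend only on $p$ and $\alpha$. The argument for (25), with $w(2b)\ge2^{\alpha/2}w(b)$, gives $\overline C(\mathcal H_d)\le\sum_i\omega_i^\alpha/(q^\alpha-1)$. By (19), the denominator is of order $d^\alpha$. By (13) and (41), $2^{\nu_m}$ and $a_{m-1}$ are $O(d\,2^{-m/c})$. Hence, for $\alpha\ne1$,

$$\sum_i\omega_i^\alpha=O\Big(d+\sum_ma_{m-1}^\alpha+\sum_m2^{\nu_m}\sum_{k=1}^{\nu_m}2^{(\alpha-1)k}\Big)=O(d+d^\alpha).$$

This proves both upper bounds.

For $\alpha<1$, the limiting procedure in the proof of Theorem 5 gives numbers which satisfy the hypotheses of Lemma 4 and $\sum\beta_j^\alpha\le C$. At least $d$ of them are at least $\rho$. By (34), for small $\eta$, those not exceeding $\rho$ add up to at least $1/2$. Thus $C\ge\max\{d\rho^\alpha,\rho^{\alpha-1}/2\}\ge d^{1-\alpha}/2$. □

**Remark 7.** Let $\alpha=1$.

(a) The bounds (10) contain neither $\ell$ nor $\ell_0$. The distinction between these constants enlarges the convergence ball in [2], but the leading term of the cost depends only on $p$ and $d$.

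(b) Additional smoothness cannot remove the logarithm. If $\mathcal A_d\subseteq\mathcal F\subseteq\mathcal H_d$, for instance if $\mathcal F$ consists of the analytic members of $\mathcal H_d$, then (11) gives $\underline C(\mathcal F)>\log_2(d+1)$.

(c) It is observed in [2] that $F'(x^*)=P(0)$ is known in advance when $F'=P(F)$ with $P$ given. By (12), the iteration $x\mapsto x-P(0)^{-1}F_\tau(x)$ then has order $1+p$ with suitable tolerances. Its constant is $\sum_{j\ge0}(1+p)^{-j}=c$ in every dimension. The growth in (40) is therefore the price of not knowing $F'(x^*)$.

(d) We have not determined the exact constant of $\mathcal H_d$ for each individual $d$, nor the coefficient of $\log_2d$ for smoother nonlinear classes. For $d=p=1$ the lower bound in (10) equals $3$, which is Brent's constant for the secant method. His smaller constant $2.8085\ldots$ uses more smoothness than (4) provides.

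The following example shows the size of the bounds.

**Example 8.** Let $p=\alpha=1$, so that $c=2$. Repeating Stage 1 alone is the discrete Newton method with doubling of the precision. The table compares its constant with the bounds (10) and (24), rounded outwards.

| $d$ | $q$ | lower bound, all methods | cascade method | discrete Newton |
|---|---|---|---|---|
| $10$ | $8$ | $6.625$ | $7.286$ | $22$ |
| $100$ | $64$ | $12.703$ | $12.874$ | $202$ |
| $1000$ | $768$ | $19.277$ | $19.300$ | $2002$ |
| $10^6$ | $786432$ | $39.209$ | $39.210$ | $2000002$ |

For $d=100$, equation (9) gives $\gamma=685/64$, and

$$(\nu_1,\dots,\nu_{10})=(4,4,3,3,2,2,1,1,0,0).$$

In the last cycle the matrix $T$ is formed from values with only about $n/32$ bits. The exponents $\omega_i$ add up to $202$ in Stage 1, to $217$ for the values $y_m$, and to $392$ for the differences (17). By (25), the constant of the method is $811/63=12.8730\ldots$, which exceeds the lower bound for all methods by less than $1.4\%$.
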